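# Sampling strongly log-concave distributions with noisy gradients: the optimal cost up to subpolynomial factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from a density on $\mathbb R^p$ whose potential is $m$-strongly convex with condition number $\kappa$. The randomized midpoint bound of Yu, Karagulyan and Dalalyan requires exact gradients and is at least linear in $\kappa$. We allow unbiased gradient noise with total size $\sigma_1$ and standard deviation at most $\sigma_\infty$ in each direction. We show that, up to a factor smaller than any power of the parameters,
$$\sqrt\kappa+\sigma_1/\sqrt m+\sigma_\infty^2/m$$
queries suffice, in both total variation and Wasserstein distance, with no warm start. In high dimension, each of the three terms is necessary. The first is the accelerated rate of optimization. The second is the square root of the cost of averaging the noise away.

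## 1 Introduction

Let $\pi\propto e^{-f}$, where $f$ is $m$-strongly convex and $M$-smooth, and set $\kappa=M/m$. A basic question is how many gradient evaluations are needed to draw an approximate sample from $\pi$.

Shen and Lee [1] introduced the randomized midpoint discretization of the kinetic Langevin diffusion. Yu, Karagulyan and Dalalyan [2, Theorem 2] sharpened its analysis. Their bound gives $\mathsf W_2$-error $\varepsilon\sqrt{p/m}$, from the minimizer, after
$$\kappa\varepsilon^{-2/3}\big(25+3(\varepsilon^2\kappa)^{1/6}\big)\log(20/\varepsilon)\tag{1}$$
iterations.

Later work lowered the exponents of $\kappa$ and $p$ [3–6]. In particular, $\sqrt\kappa\,p^{1/4}$ queries suffice from a warm start, up to logarithms [4, 5]. OpenAI [7] showed that the dimension exponent is zero when $\kappa=2$. Guo et al. [8] deduced the bound $C_a\kappa(p+\kappa+1/\varepsilon)^a$ for every $a>0$. The known lower bound in $\kappa$ is $\sqrt\kappa$ [9, 10].

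These results assume exact gradients. For noisy gradients, Chen, Chewi, Daskalakis and Rakhlin [11] obtain high accuracy at a cost of order $\kappa\sqrt p$ times a noise-dependent factor. Ou and Wang [12] determine the complexity in fixed dimension under a variance bound.

This paper contains three results.

- Theorem 1 converts small gradient noise into Gaussian noise to any order, with constants free of the dimension.
- Theorem 2 gives a sampler of cost $\sqrt\kappa+\sigma_1/\sqrt m+\sigma_\infty^2/m$, up to a subpolynomial factor. Compared with (1), it **a)** has square-root dependence on $\kappa$, **b)** has an arbitrarily small accuracy exponent, and **c)** tolerates noise.
- Theorem 3 shows that none of the three terms can be improved by a polynomial factor.

**Notation.** We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The standard Gaussian law is $\gamma$. In $\mathsf W_2$, $\mathsf{TV}$ and $\mathsf{KL}$, a random vector stands for its law. The minimizer of $f$ is $\theta_*$.

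## 2 Understanding the effect of the noise: a single gradient

**Assumption 1.** The potential $f$ is twice differentiable and $mI\preceq\nabla^2f\preceq MI$.

**Assumption 2.** A query at $x$ returns $\nabla f(x)+\xi$, where $\xi$ is drawn afresh from an unknown law that may depend on $x$, and
$$\mathbb E\xi=0,\qquad \mathbb Ee^{|\xi|/\sigma_1}\le2,\qquad \operatorname{Cov}\xi\preceq\sigma_\infty^2I .$$
Exact gradients correspond to $\sigma_1=\sigma_\infty=0$.

A Langevin-type step adds a gradient $g$ to a Gaussian vector $G$. Suppose that we only have independent estimates $\hat g_i=g+\xi_i$ with covariance $\Sigma$. Then $G+\hat g_1$ has covariance $I+\Sigma$. Subtracting $\Sigma G/2$ repairs this to first order, as in the modified stochastic gradient scheme of [13].

The vector $(\hat g_1-\hat g_2)\langle\hat g_1-\hat g_3,G\rangle$ is an unbiased estimate of $\Sigma G$. Its size is about $|\xi|^2$, whatever the dimension. It therefore creates a smaller error, which can be repaired in turn.

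**Theorem 1.** *Let $\hat g_i=g+\xi_i$ be i.i.d., with $\mathbb E\xi_i=0$, covariance $\Sigma$, and $\mathbb Ee^{|\xi_i|/\varsigma}\le2$ for some $\varsigma\le1$. Let $G\sim\gamma$ be independent of them. For every $k$, one can compute from $G$ and $C_k$ of the estimates a random vector $\hat g$ such that*
$$\mathsf{TV}\big(G+\hat g,\ \mathcal N(g,I)\big)\le C_k\varsigma^{k+1}.$$
*Moreover, $\mathbb E[\hat g-g\mid G]=r(G)+r'(G)$, where $r$ is centered and $C_k\|\Sigma\|_{\rm op}$-Lipschitz, and $\|r'(G)\|\le C_k\varsigma^{k+1}$.*

The proof is in Appendix A. Rescaling gives the following consequence.

**Corollary 1.** *For $s\ge\sigma_1$, $C_k$ queries at $x$ produce $\mathcal N(\nabla f(x),s^2I)$ up to total variation $C_k(\sigma_1/s)^{k+1}$.*

It is known that light-tailed noise is compatible with high accuracy [11]. The additional fact that we need is the bound on $r$. When $G$ is part of a momentum, the correction acts as a friction of size $\|\Sigma\|_{\rm op}$, which can be much smaller than $\operatorname{tr}\Sigma$.

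## 3 Randomized midpoint method for a second-order proximal chain

For $\eta>0$, let $\pi_\eta=\pi*\mathcal N(0,\eta I)\propto e^{-f_\eta}$, and put
$$R_\eta(y)(dx)\propto e^{-f(x)-|x-y|^2/2\eta}dx,\qquad Q_\eta(y)=R_\eta(y)*\mathcal N(0,\eta I).$$
We use the same notation for other potentials. The proximal sampler [14] draws $y_{k+1}\sim Q_\eta(y_k)$. We instead use a *kick*: a kernel $(y_{k-1},y_k)\mapsto y_{k+1}$ that nearly preserves $Q_\eta(y_k)$ and behaves like
$$y_{k+1}\approx2y_k-y_{k-1}-2\eta\nabla f(x),\qquad x\sim R_\eta(y_k).$$
This is a form of the half-turns of [4, 5]. The algorithm has two loops.

1. A *round* starts at $y_0$, draws $y_1\sim Q_\eta(y_0)$, and applies kicks. It returns $y_k$, $0<k<n$, with probability proportional to $\sin(\pi k/n)$. Here $n=\lceil2\pi/\sqrt{m\eta}\rceil$.
2. An *epoch* runs a random number of rounds and then takes one proximal step of large variance. That step is a better-conditioned sampling problem, which is solved recursively.

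The kicks are constructed in Appendix B.

**Theorem 2.** *For every $a>0$ there is a constant $C_a$ with the following property. Let Assumptions 1 and 2 hold with known parameters. Let $\varepsilon\in(0,1)$, and let a point $\theta_0$ with $\sqrt m\,|\theta_0-\theta_*|\le D$ be given. Set*
$$\mathcal K=\sqrt\kappa+\frac{\sigma_1}{\sqrt m}+\frac{\sigma_\infty^2}{m}.$$
*There is an algorithm that makes at most*
$$C_a\,\mathcal K\,(\mathcal K+p+D+1/\varepsilon)^a$$
*queries and whose output $\vartheta$ satisfies $\mathsf{TV}(\vartheta,\pi)\le\varepsilon$ and $\mathsf W_2(\vartheta,\pi)\le\varepsilon/\sqrt m$.*

**Corollary 2.** *Let $\theta_0=\theta_*$. If the gradients are exact, or more generally if $\sigma_1^2\le M$ and $\sigma_\infty^2\le\sqrt{Mm}$, then $C_a\sqrt\kappa\,(\kappa p/\varepsilon)^a$ queries suffice.*

The corollary improves (1) by a polynomial factor whenever $p$ is at most a fixed power of $\kappa/\varepsilon$. On this class of targets, it improves the bound of [8] by almost $\sqrt\kappa$.

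The noise term also improves on averaging. Under noise $\mathcal N(0,mI)$, locating $\theta_*$ within $1/\sqrt m$ takes order $p$ queries. Theorem 2 samples with about $\sqrt\kappa+\sqrt p$.

The theorem has two limitations relative to [2]. The constant $C_a$ is large and is not made explicit. Also, (1) does not involve $p$, so it can be smaller when $p$ is superpolynomial in $\kappa/\varepsilon$.

We now outline the proof. A discrete analogue of Lu's Wasserstein acceleration inequality [15] shows that the chain converges at the accelerated rate under two conditions. The kick must not increase relative entropy, and its mean must be close to a positive average of gradients. We use two different kicks.

The first has a small step. It combines Theorem 1 with the noisy-mean construction of [7], and it is accurate only at equilibrium. It yields a *resampler*, which turns a draw from $\pi$ into an independent draw at cost about $\sqrt\kappa$.

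The second has a large step, so that a round has about $K$ kicks for a small power $K$ of the parameters. It is a randomized midpoint rule with a polynomial predictor, and it controls entropy for every input law. However, it needs smoothed gradients with very little noise. We obtain these from a few recursive samples and many cheap resamples. Omitting small factors, the cost satisfies
$$\mathsf C(\kappa)\approx K\,\mathsf C(\kappa/K^2)+K^{3}\sqrt\kappa ,$$
whose solution is about $K^3\sqrt\kappa$.

## 4 Lower bound on the number of queries

**Theorem 3.** *Let $\kappa\ge4$, $9m\le\sigma_\infty^2\le\sigma_1^2$ and $p\ge\sqrt\kappa+\sigma_1^2/m$. Suppose that an algorithm makes at most $n$ queries and has total variation error at most $1/16$ on all problems satisfying Assumptions 1 and 2 with $D=3$. Then $n\ge c\,\mathcal K/\sqrt{\log\mathcal K}$ for a universal constant $c>0$.*

The term $\sqrt\kappa$ is due to [9, 10]. The two noise terms are proved in Appendix C.

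## 5 Discussion of assumptions and outlook

Table 1 compares query bounds at a fixed error in $\mathsf{TV}$ or $\sqrt m\,\mathsf W_2$.

| Reference | Queries | Start | Gradients |
|---|---|---|---|
| [1, 2] | $\kappa p^{1/3}+\kappa^{7/6}p^{1/6}$ | cold | exact |
| [4, 5] | $\kappa^{1/2}p^{1/4}$ | warm | exact |
| [5] | $\kappa^{6/7}p^{1/4}$ | cold | exact |
| [6] | $\kappa p^{1/5}$ | cold | exact |
| [8] | $\kappa(\kappa p)^{o(1)}$ | cold | exact |
| Corollary 2 | $\kappa^{1/2}(\kappa p)^{o(1)}$ | cold | exact |
| Theorem 2 | $\mathcal K(\mathcal Kp)^{o(1)}$ | cold | noisy |

*Table 1. Query bounds, with logarithms omitted.*

**Strong convexity.** It cannot be replaced by a log-Sobolev inequality, under which $\Omega(\kappa)$ queries are necessary [16].

**Tails of the noise.** A variance bound alone forces polynomial dependence on $1/\varepsilon$ [12].

**The subpolynomial factor.** It cannot be polylogarithmic, since $\exp(\Omega(\log^{1/3}p))$ queries are needed even for $\kappa=2$ [16]. We do not determine its order. We also do not know whether $p$ can be removed at the accuracy $\varepsilon\sqrt{p/m}$ used in [2].

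## Appendix A. Proof of the noise conversion (Theorem 1)

Using fresh randomness, write $G=G_1+G_2$ with independent $\mathcal N(0,I/2)$ terms. A *monomial of degree $j$* is a vector $\xi_i$ multiplied by factors of the forms $\langle\xi_{i'},G_1\rangle$ and $\langle\xi_{i'},\xi_{i''}\rangle$, with $j$ occurrences of the noise in total. Its $L^q$ norm is at most $C_{j,q}\varsigma^j$.

Let $P=P_1+\dots+P_k$, where $P_1=\xi_1$ and $P_j$ is a linear combination of monomials of degree $j$. For $|\phi|\le1$, the function $\phi_*(x)=\mathbb E\phi(x+G_2)$ has derivatives bounded independently of $p$.

Expand $\phi_*(G_1+P)$ to order $k$. Integrating by parts in $G_1$ along a vector $\xi_i$ removes one derivative from $\phi_*$. It applies $2\langle\xi_i,G_1\rangle-\langle\xi_i,\nabla\rangle$ to the scalar coefficient, which preserves the class of monomials. Hence
$$\mathbb E\phi_*(G_1+P)-\mathbb E\phi_*(G_1)=\sum_{j=1}^k\mathbb E\langle\nabla\phi_*(G_1),P_j+P_j'\rangle+O(\varsigma^{k+1}).$$
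Here $P'_1=0$, and $P'_j$ is a combination of monomials of degree $j$ determined by $P_1,\dots,P_{j-1}$. Each $P_j'$ is centered, because it comes from at least one integration by parts.

For $j\ge2$, define $P_j$ from $-P_j'$ by replacing each occurrence of $\xi_i$ with $\hat g_i-\hat g_{i^*}$. Use a new index $i^*$ for every occurrence. Then $P_j$ is computable, and multilinearity gives $\mathbb E[P_j+P_j'\mid G_1]=0$. The term $j=1$ also vanishes. Thus $\hat g=\hat g_1+P_2+\dots+P_k$ satisfies the first claim, and $\mathbb E\hat g=g$.

For the second claim, clip all the scalar products in $P$ to $[-1,1]$. This changes $P$ with probability $O(\varsigma^q)$ for every $q$, and hence by $O(\varsigma^{k+1})$ in $L^2$. The $G_1$-gradient of a clipped monomial is a sum of matrices $\xi_i\xi_{i'}^\top$ multiplied by scalars in $[-1,1]$. By Cauchy–Schwarz, the mean of each has operator norm at most $\|\Sigma\|_{\rm op}$. Let $r$ be the centered conditional mean of the clipped $P$ given $G$. ∎

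## Appendix B. Proof of the upper bound (Theorem 2)

### B.1 Preliminary results

**Conventions.** Fix $a\in(0,1/100]$ and a large $\Lambda\ge p$. Set
$$\eta_0=\Lambda^{-a},\qquad K=\Lambda^a,\qquad B=K^a,\qquad h=K^{-a}.$$
A quantity is *polynomial* if it is at most $\Lambda^C$. It is *negligible* if, for any prescribed $N$, it can be made at most $\Lambda^{-N}$ by choosing large enough approximation orders. These orders, the constants $C$, and the threshold for $\Lambda$ depend only on $a$, $N$ and the exponents bounding the inputs. The sign $\lesssim$ hides a power of $\log\Lambda$ with the same dependence.

For $1\le\kappa\le\Lambda$, let $\mathcal P(\kappa)$ be the class of problems with
$$M=1,\qquad m=1/\kappa,\qquad \sigma_1\le\Lambda^{-a/2},\qquad \sigma_\infty^4\le m .$$
In the analysis we place the origin at $\theta_*$. If $1+\eta\le\kappa'\le\kappa$, then $R_\eta(y)$ belongs to $\mathcal P(\kappa')$ after rescaling.

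A *sampler* has negligible total variation error from every polynomial starting point. A *resampler* is a kernel $P$ for which $\int\mathsf{TV}(P(x,\cdot),\pi)\,\pi(dx)$ is negligible. We write $\mathsf C(\kappa)$ and $\mathsf R(\kappa)$ for their costs. Every sampler is a resampler.

We compare each algorithm with an ideal version whose subroutines are exact. Their total variation distance is at most the sum of the errors of the calls, averaged along the ideal run. In our ideal runs, all inputs have polynomial second moments, by stationarity or by entropy bounds and (2) below. By Markov's inequality they are polynomial outside a negligible event.

**Standard facts.** An $\alpha$-strongly log-concave law $\nu$ has Poincaré constant at most $1/\alpha$ and second moment at most $p/\alpha$ about its mode. It satisfies the Talagrand and log-Sobolev inequalities
$$\tfrac\alpha2\mathsf W_2^2(\mu,\nu)\le\mathsf{KL}(\mu|\nu)\le\tfrac1{2\alpha}\,\mathbb E_\mu|\nabla\log(d\mu/d\nu)|^2.\tag{2}$$
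In particular, $\mathsf W_2(R_\eta(y),R_\eta(y'))\le|y-y'|/(1+m\eta)$. For arbitrary laws,
$$\mathsf{KL}\big(\mu*\mathcal N(0,s^2I)\,\big|\,\mu'*\mathcal N(0,s^2I)\big)\le\mathsf W_2^2(\mu,\mu')/2s^2.\tag{3}$$
We also have $\frac m{1+m\eta}I\preceq\nabla^2f_\eta\preceq\frac M{1+M\eta}I$. For $X\sim R_\eta(y)$,
$$\nabla f_\eta(y)=\mathbb E\nabla f(X)=(y-\mathbb EX)/\eta .$$

**Copies.** An *$s$-copy* of a possibly unknown point $y$ is $y+s\xi$, with $\xi\sim\gamma$ independent. It can be split into independent $s_i$-copies whenever $\sum s_i^{-2}\le s^{-2}$. To do so, add Gaussian vectors with covariance $\operatorname{diag}(s_i^2)-s^2\mathbf 1\mathbf 1^\top\succeq0$.

**Systems.** A *system of strength $\omega\le1/2$* is a finite family of equations
$$y_i=\ell_i+\sum_j\omega_{ij}g_j(y_j),\qquad \sum_j|\omega_{ij}|\le\omega,$$
with 1-Lipschitz maps $g_j$. Suppose that some random points satisfy these equations up to $L^2$ errors $e$. By contraction, the $L$-th Picard iterate from $(\ell_i)$ is within $2e+C\omega^L\max_j\|g_j(\ell_j)\|$ of them.

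We *run* a system by unrolling the iteration into a tree. Suppose that each $g_j$ has a routine that turns a $\tau$-copy of a point into an $s$-copy of its image, with $\omega s\le\tau$. Each node then receives from its children a Gaussian error of known size at most $\tau$, which we increase to $\tau$ with fresh noise. The roots thus receive copies of the Picard iterates.

The first lemma uses iterated Stein kernels, as in [17].

**Lemma 1.** *Let $\nu$ be 1-strongly log-concave and $\varphi\in L^2(\nu)$. There are tensor fields $\Theta_0=\varphi,\Theta_1,\dots$ with $\|\Theta_j\|^2\le\operatorname{Var}\varphi$ for $j\ge1$, such that for every $k$ and every $\phi$ with square-integrable derivatives,*
$$\mathbb E[\varphi\phi]=\sum_{j<k}\langle\mathbb E\Theta_j,\mathbb E\nabla^j\phi\rangle+\mathbb E\langle\Theta_k,\nabla^k\phi\rangle.$$

*Proof.* The Poincaré inequality and Riesz representation give $\operatorname{Cov}(\varphi,\phi)=\mathbb E\langle\Theta_1,\nabla\phi\rangle$ with $\|\Theta_1\|^2\le\operatorname{Var}\varphi$. Repeat this on each coordinate of $\Theta_1$. ∎

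For a tensor $T$ of order at least two, let $|T|_\star$ be the largest Hilbert–Schmidt norm obtained by inserting a unit vector in one of its slots. For a contraction over one index,
$$|T\cdot T'|\le|T|_\star|T'|,\qquad |T\cdot T'|_\star\le|T|_\star|T'|_\star .$$
Also $|T|\le C\sqrt p\,|T|_\star$. By the chain rule, $\star$-bounds on derivatives pass to compositions without any dimension factor.

**Lemma 2.** *If $f$ is convex and $M$-smooth, then $|\nabla^{n+1}f_\eta|_\star\le n!\min(M,1/\eta)\,\eta^{(1-n)/2}$ for $n\ge1$.*

*Proof.* The case $n=1$ was stated above. Write $X=y+\sqrt\eta Z\sim R_\eta(y)$. Moving $y$ by $\sqrt\eta\,v$ tilts this law by $e^{\langle v,Z\rangle}$. Lemma 1 with $\phi=e^{\langle v,\cdot\rangle}$ shows that the $n$-th derivative at $v=0$ of the tilted mean of $\varphi$ has norm at most $n!\sqrt{\operatorname{Var}\varphi}$. For a unit vector $u$, take $\varphi=\langle u,\nabla f(X)\rangle$ or $\varphi=-\langle u,X\rangle/\eta$. Their variances are at most $M^2\eta$ and $1/\eta$. ∎

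For $\nu\propto e^{-W}$, let $\delta u=\langle u,\nabla W\rangle-\operatorname{div}u$ be the adjoint of $\nabla$. It acts on matrices column by column.

**Lemma 3.** *If $I\preceq\nabla^2W\preceq3I$, then $\|\delta u\|^2\le3\|u\|^2+\|\nabla u\|^2$. Moreover, for $A\ge1$,*
$$\|\nabla u\|\le C_n\Big(A\|u\|+A^{1-n}\sum_{i=1}^n\|\nabla^iu\|\Big).$$

*Proof.* Integration by parts gives $\|\delta u\|^2=\mathbb E[u^\top\nabla^2W\,u+\operatorname{tr}((\nabla u)^2)]$. Put $a_j=\sum_{i\le j}\|\nabla^iu\|$. The identity $\|\nabla^iu\|^2=\mathbb E\langle\nabla^{i-1}u,\delta\nabla^iu\rangle$ gives $a_j^2\le Ca_{j-1}a_{j+1}$. Thus $a_1\le C_na_0^{1-1/n}a_n^{1/n}$, and Young's inequality finishes the proof. ∎

### B.2 Proof of Theorem 2

Let $V$ be $m$-strongly convex and $M$-smooth, and let $\eta M\le1/100$. Consider a kick $(y_-,y)\mapsto y_+$ for $V$. We call it *$(A,e)$-admissible*, with $A\ge1$, if the following hold for every $y$ and every law $\mu$ of $y_-$. Write $H=\mathsf{KL}(\mu|Q_\eta(y))$ and $e=e(y,\mu)\ge0$.

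- **(K1)** $\mathsf{KL}(y_+|Q_\eta(y))\le H+e$.
- **(K2)** For some random point $\tilde x$, we have $\mathbb E[y_++y_--2y]=-2\eta\,\mathbb E\nabla V(\tilde x)+r$, where
$$\mathsf W_2^2(\tilde x,R_\eta(y))\le A\eta(H+e),\qquad |r|^2\le Am\eta^2(H+e).$$

The theorem follows from four propositions, which are proved in B.3–B.6.

**Proposition 1.** *Let $q_*\propto e^{-V_\eta}$. If a round with an admissible kick maps the law $q$ to $q'$, then*
$$\mathsf{KL}(q'|q_*)+\frac{cm}{A}\mathsf W_2^2(q',q_*)\le\mathsf{KL}(q|q_*)+C\mathcal E,$$
*where $\mathcal E=\sum_{0<k<n}\mathbb E\,e\big(y_k,\operatorname{Law}(y_{k-1}\mid y_k)\big)$.*

**Proposition 2.** *For $\eta\le\eta_0$, the law $R_\eta(y)$ has a sampler of cost $\lesssim\Lambda^a$.*

*For $V=f$ and $\eta=\eta_0$, there is a $(C,e)$-admissible kick that preserves $Q_\eta(y)$. Here $e=\int\epsilon(y,\cdot)\,d\mu$, and $\epsilon\ge0$ has negligible mean under $\pi_\eta(dy)Q_\eta(y)(dy_-)$. The kick can be simulated at cost $\lesssim\Lambda^a$, with total variation error negligible on average under the same law.*

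**Proposition 3.** *Let $\kappa\ge K^2$, $\eta=\kappa/K^2$ and $V=f_\eta$. There is a kick for $V$ with step $\eta_1=\eta/100$ that is $(C\log^2\Lambda,\ \epsilon(H+p))$-admissible, with $\epsilon$ negligible.*

**Proposition 4.** *For polynomial inputs, the kick of Proposition 3 can be simulated with negligible total variation error at cost $\lesssim h^{-1}\big(\mathsf C(3\eta)+K^3\mathsf R(3\eta)\big)$.*

*Small condition numbers.* If $\kappa\le K^2$, run the proximal sampler with step $\eta_0$. It contracts $\mathsf W_2$ by the factor $(1+m\eta_0)^{-1}$, and (3) converts the result to total variation. Thus $\mathsf R(\kappa)\le\mathsf C(\kappa)\lesssim\Lambda^{4a}$. Assume from now on that $\kappa>K^2$.

*Epochs.* The two kicks target $\pi_{\bar\eta}$, with $\bar\eta=\eta_0$ or $\bar\eta=\eta+\eta_1$. In both cases $\eta_*:=\kappa/B\ge2\bar\eta$.

Start from divergence $H_0$ and run a uniformly random number of rounds between 1 and $\lceil CAB\rceil$. Telescoping Proposition 1 gives $m\mathsf W_2^2\le H_0/2B$, up to the errors $\mathcal E$.

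Now add $\mathcal N(0,(\eta_*-\bar\eta)I)$ to obtain a point $Y$, and draw $x\sim R_{\eta_*}(Y)$. By (3) and data processing, $\mathsf{KL}(x|\pi)\le H_0/2$, up to a polynomial multiple of the errors. The next epoch starts at $x+\sqrt{\bar\eta}\,\xi$.

The first epoch starts in the same way from the input point. Its divergence is polynomial by (3), so $C\log\Lambda$ epochs suffice.

*The resampler.* Use the kick of Proposition 2 with input $x_0\sim\pi$. The ideal run is then stationary. Apply the preceding estimates conditionally on $x_0$, and average over $x_0$. By stationarity the averaged errors are negligible. So $\mathbb E\,\mathsf{KL}(\operatorname{Law}(x\mid x_0)|\pi)$ is negligible.

To implement the draw from $R_{\eta_*}(Y)$, first draw $x'\sim R_{\eta_0}(y)$, where $y$ is the output of the rounds. Given $Y$, the point $x'$ has law $R_{\eta_*}(Y)$, so we can apply a resampler to it. Therefore
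$$\mathsf R(\kappa)\lesssim\mathsf R(2\kappa/B)+B\sqrt{\kappa/\eta_0}\,\Lambda^a .$$
The recursion has depth $O(a^{-2})$, so $\mathsf R(\kappa)\lesssim\sqrt\kappa\,\Lambda^{4a}$.

*The sampler.* Use the kick of Proposition 3. By (K1) all divergences remain polynomial, so the errors are negligible. A round has $O(K)$ kicks, and Proposition 4 gives
$$\mathsf C(\kappa)\lesssim\mathsf C(2\kappa/B)+K^{1+2a}\big(\mathsf C(3\kappa/K^2)+K^3\mathsf R(3\kappa/K^2)\big).$$
The resampling term is $\lesssim\sqrt\kappa\,\Lambda^{8a}$. Since $K^{1+2a}(K^{-2})^{1/2+a}=1$, induction over $O(a^{-2})$ levels gives
$$\mathsf C(\kappa)\lesssim\kappa^{1/2+a}\Lambda^{8a}.$$

*General parameters.* Let $\Lambda$ be the larger of $(\mathcal K+p+D+1/\varepsilon)^3$ and the required threshold. Replace $M$ by the larger bound $m\mathcal K^2\Lambda^a$ and rescale it to one. The problem then belongs to $\mathcal P(\mathcal K^2\Lambda^a)$, and its cost is $\lesssim\mathcal K\Lambda^{10a}$.

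Project the output onto a ball of sufficiently large polynomial radius around $\theta_0$. Its fourth moment is then polynomial. A maximal coupling and Cauchy–Schwarz turn the total variation bound into the $\mathsf W_2$ bound. Renaming $a$ completes the proof. ∎

### B.3 Proof of Proposition 1 (decay over a round)

Let $q_k$ be the law of $y_k$. Let $\mathcal D_k$ be the mean of $H$ when $y=y_k$ and $\mu=\operatorname{Law}(y_{k-1}\mid y_k)$. The measure $q_*(dy)Q_\eta(y)(dy')$ is symmetric. The chain rule for entropy and (K1) therefore give
$$\mathsf{KL}(q_k|q_*)+\mathcal D_k\le\mathsf{KL}(q|q_*)+\mathcal E.\tag{4}$$

Set $\phi_k=\mathsf W_2^2(q_k,q_*)$. Couple $y=y_k$ optimally with $y^*\sim q_*$, condition on this pair, and put $w=y-y^*$. For $x^*\sim R_\eta(y^*)$, let
$$\Gamma=\|\nabla V(x^*+w)-\nabla V(x^*)\| .$$
By (2), $\mathsf W_2(x^*+w,R_\eta(y))\le\eta\Gamma$. We may thus write $\tilde x=x^*+w+u$ with $\|u\|\le\eta\Gamma+d$, where $d^2=A\eta(H+e)$.

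Let $\Delta=\nabla V(\tilde x)-\nabla V(x^*)$. Since $\Gamma\le\|\Delta\|+M\|u\|$, we obtain
$$\Gamma\le2(\|\Delta\|+Md),\qquad \|u\|\le2(\eta\|\Delta\|+d).$$
Strong convexity and cocoercivity now give
$$\langle w,\mathbb E\Delta\rangle\ge\tfrac m2\|w+u\|^2+\tfrac1{2M}\|\Delta\|^2-\|u\|\|\Delta\|\ge\tfrac m4|w|^2+\tfrac1{4M}\|\Delta\|^2-12Md^2 .$$

The law $Q_\eta(y)$ is $1/2\eta$-strongly log-concave. By (2) and (K1), we can couple $y_{k\pm1}$ with $y^*_\pm\sim Q_\eta(y^*)$ so that
$$\|y_{k\pm1}-y_\pm^*-w\|^2\le8\eta(H+e)+2\eta^2\Gamma^2 .$$
Also $\mathbb E[y^*_\pm-y^*]=-\eta\,\mathbb E\nabla V(x^*)$. Hence
$$\begin{aligned}\sum_\pm\|y_{k\pm1}-y^*_\pm\|^2-2|w|^2&\le-4\eta\langle w,\mathbb E\Delta\rangle+2\langle w,r\rangle+16\eta(H+e)+4\eta^2\Gamma^2\\&\le-\tfrac12\eta m|w|^2+CA\eta(H+e).\end{aligned}$$
Both points $y_\pm^*$ have marginal law $q_*$. Averaging gives
$$\phi_{k+1}+\phi_{k-1}-2\phi_k\le-\tfrac12\eta m\phi_k+CA\eta(\mathcal D_k+\mathcal E).$$

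Multiply by $\sin(\pi k/n)$ and sum by parts. The boundary terms are nonnegative, so the left side is at least $-(\pi/n)^2\sum_k\sin(\pi k/n)\phi_k$. Since $(\pi/n)^2\le\eta m/4$, the weighted mean of $m\phi_k$ is at most $CA$ times that of $\mathcal D_k+\mathcal E$. The claim follows from (4) and the convexity of $\mathsf{KL}$ and $\mathsf W_2^2$. ∎

### B.4 Proof of Proposition 2 (the small-step kick)

The use of a Gaussian transport, a stationary centering flow and recursive noisy means is due to [7]. We give a full argument because we need two further properties: the weights must be positive, and the final query points must have law close to $R_\eta(y)$.

Fix $y$ and $\eta\le\eta_0$. Put
$$\Xi(y)=\sqrt p+|\nabla f(y)|,\qquad F(z)=f(y+\sqrt\eta z),\qquad \nu\propto e^{-F}\gamma .$$
Let $\rho=\Lambda^{-a'}$, where $a'>0$ will be chosen later, and let $b=\sqrt{1-\rho^2}$. Approximation errors in this subsection are measured in multiples of $\Xi(y)$.

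For independent $Z\sim\nu$ and $\xi\sim\gamma$, let $\nu_t$ be the law of $tZ+\sqrt{1-t^2}\,\xi$. Its score is $-x-tg_t(x)$, where
$$g_t(x)=\nabla F_{1-t^2}(tx)=\sqrt\eta\,\nabla f_{\eta(1-t^2)}(y+\sqrt\eta\,tx).$$
By the Ornstein–Uhlenbeck continuity equation, the flow $\partial_tT_t=-g_t(T_t)$, $T_0=\mathrm{id}$, sends $\gamma$ to $\nu_t$. By Bayes' rule,
$$\text{the mixture of }R_{\eta(1-t^2)}(y+\sqrt\eta\,tX)\text{ over }X\sim\nu_t\text{ is }R_\eta(y).\tag{5}$$

Let $J_t=\nabla T_t$. Lemma 2, the chain rule and Grönwall's inequality give, for $t\le b$ and $n\ge0$,
$$|\nabla^n(J_t^{\pm1}-I)|_\star\le C_n\eta t^2\rho^{-n}.\tag{6}$$
Here and until the end of B.4, $\delta$ is the Gaussian adjoint. Integration by parts under $\nu_t$ shows that
$$\delta(J_t^{-1})=T_t+tg_t(T_t)=T_t-t\,\partial_tT_t.\tag{7}$$
Consequently $\delta(J_t^{-1}-I)=-t^2\partial_t\big((T_t-T_0)/t\big)$. Integrating this identity gives
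$$\delta S=g_b(T_b)-g_0,\qquad\text{where}\quad S=\frac{J_b^{-1}-I}{b}+\int_0^b\frac{J_t^{-1}-I}{t^2}\,dt.\tag{8}$$

**Lemma 4.** *Let $S'$ be a matrix field with $|\nabla^nS'|_\star\le C_n\theta\rho^{-n}$ for all $n\ge0$. The flow $\dot\zeta=-S'(\zeta)G$, $\dot G=\delta S'(\zeta)$ preserves $\gamma\otimes\gamma$. Under this law,*
$$\Big\|\frac{d^k}{dr^k}u(\zeta_r,G_r)\Big\|\le C_k(\theta\rho^{-2})^k\,[u]_{2k},\qquad [u]_n:=\sum_{i\le n}\rho^i\|\nabla^iu\|.$$

*Proof.* The vector field has linear growth. Its generator is
$$\mathcal Lu=\delta_\zeta(S'\nabla_Gu)-\delta_G(S'^\top\nabla_\zeta u),$$
which has mean zero. This proves invariance. Lemma 3 and the Gaussian commutation rule $\partial_i\delta v=\delta\partial_iv+v_i$ give $[\delta v]_n\le C\rho^{-1}[v]_{n+1}$. Multiplication by $S'$ or $S'^\top$ has norm at most $C\theta$ for $[\cdot]_n$. Thus $[\mathcal Lu]_n\le C\theta\rho^{-2}[u]_{n+2}$, and we iterate. ∎

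**Lemma 5.** *Consider an interval of length at most $\rho^5$ in the variable $u=\log t\le\log b$. On it, the paths $J_t^{-1}$ and $tg_t(T_t)$ are negligibly close in $L^2(\gamma)$ to their polynomial interpolants of a large constant degree.*

*Proof.* Let $d_k(Y)$ be the largest $L^2$ error of the degree-$k$ interpolant of a path $Y$. It is within a constant factor of the best polynomial approximation error. Interpolation commutes with $\nabla$ and $\delta$. Lemma 3 with $A=\rho^{-2}$ and (6) give, up to negligible terms,
$$d_k(J)\le C\rho^{-2}d_k(T),\qquad d_k(\delta J^{-1})\le C\rho^{-2}d_k(J^{-1}).$$
The interpolant of $J$ is within $C\eta$ of $I$ in operator norm. Truncating the Neumann series for its inverse gives $d_{nk}(J^{-1})\le Cd_k(J)+C\eta^n\sqrt p$.

By (7), $\partial_uT=T-\delta J^{-1}$. Integrating over the interval gives $d_{nk+1}(T)\le C\rho\,d_k(T)$, up to a negligible term. We start from $d_0(T)\le C\,\Xi(y)$ and iterate a constant number of times. The bounds for $J^{-1}$ and for $\partial_uT=-tg_t(T_t)$ then follow from the same inequalities. ∎

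**Lemma 6.** *There is a routine that receives a $\Lambda^{-a/4}\sqrt\eta$-copy of $y$ and returns at most $\Lambda^{a/2}$ points $x_l$. It uses at most $\Lambda^{a/2}$ $s$-copies of gradients, all with $s\ge\Lambda^{-a/4}$. For fixed internal randomness, each $x_l$ is a 2-Lipschitz function of the input.*

*There are fixed weights $w_l\ge0$ with sum one, and a standard Gaussian vector $G$ that is a linear function of the routine's internal Gaussian variables, such that*
$$\mathsf W_2\Big(G+\sum_lw_l\nabla f(x_l),\ \mathcal N(\nabla f_\eta(y),I)\Big)\quad\text{and}\quad\mathsf W_2(x_l,R_\eta(y))$$
*are negligible multiples of $\Xi(y)$.*

*Proof.* Fix the accuracy exponent $N$ and let $L=\lceil4N/a\rceil$. We construct routines of levels $j=0,\dots,L$. Level $j$ takes a $\tau_j\sqrt\eta$-copy of $y$. Its output $s_jG+\sum_lw_l\nabla f(x_l)$ approximates an $s_j$-copy of $\nabla f_\eta(y)$. The parameters will satisfy $s_j,\tau_j\le1$ and
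$$\omega:=2\sqrt\eta\,\rho^{-4}/s_j\le\Lambda^{-a/4}.\tag{9}$$

If $j=0$ or $\eta\le\Lambda^{-2N}$, use the input as the only point. Both errors are then at most $C\sqrt\eta\,\Xi(y)$. Otherwise we proceed as follows.

*An exact identity.* Take a Gauss rule $(r_i,c_i)$ on $[0,1]$ with a large even number of nodes, so that $\sum c_i^2\le1/2$. Put $s'=s_j(1-\sum c_i^2)^{1/2}$ and $\beta=1/(s'\sqrt\eta)$. Run the flow of Lemma 4 with $S'=\beta S$, starting from $(\zeta_0,G_0)\sim\gamma\otimes\gamma$. By (8),
$$s'G_0+\int_0^1\nabla f_{\rho^2\eta}\big(y+\sqrt\eta\,b\,T_b(\zeta_r)\big)\,dr=s'G_1+\nabla f_\eta(y).\tag{10}$$
By (6) and (9), Lemma 4 applies with $\theta\rho^{-2}\le\omega$. Thus the Gauss rule computes this integral with negligible error. We call the points at its nodes *outer*.

*A system for the outer points.* Lemma 4 with $S'=-J_t^{-1}$ and $\theta=1$ describes a second stationary flow. By (7), its image under $T_t$ is
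$$X^\epsilon=T_t(\zeta)\cos\epsilon+G\sin\epsilon-t\int_0^\epsilon\sin(\epsilon-v)\,g_t(X^v)\,dv .$$
We also have
$$T_{t'}=T_t-\int_t^{t'}g_v(T_v)\,dv,\qquad (J_t^{-1}-I)G=\partial_\epsilon\big|_{\epsilon=0}\int_0^tg_v(T_vT_t^{-1}X^\epsilon)\,dv .$$
Together with (8) and the integral equations for $(\zeta_r,G_r)$, these relations express all positions through values of the maps $g_t$.

Replace each integral and derivative by that of a polynomial interpolant. Use one interval $[0,1]$ in $r$, one interval $[0,\rho^3]$ in $\epsilon$, and intervals of length $\rho^5$ in $\log t$. Cut the integral in (8) at $t_0=\Lambda^{-3N-3}$ and the other $t$-integrals at $t_0^2$. All the exact points have their stationary laws, and all coefficients are polynomial. Lemmas 4 and 5 and the bound (6) therefore make the residuals at most $\Lambda^{-N}\Xi(y)$.

The integral in (8) has weights $O(1/t)$ per unit of $\log t$. The derivative has weights $O(\rho^{-3})$, and the inner integral has total weight $O(t)$. So $SG$ is expressed with total weight $O(\rho^{-3}\log\Lambda)$. After substitution and a return to the original units, we obtain a system of at most $\rho^{-13}$ equations
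$$y_i=y+\sqrt\eta\,(\lambda_i\zeta_0+\lambda_i'G_0)+\sum_{i'}\omega_{ii'}\nabla f_{\eta_{i'}}(y_{i'}).\tag{11}$$
It has strength $\omega$, with $\eta_i\in[\rho^2\eta,\eta]$ and $\lambda_i,\lambda_i'\in[0,1]$. At the outer points, $\lambda_i=b$.

Unroll $L$ Picard iterations. The resulting trees have at most $\rho^{-C_1}$ nodes, where $C_1=13(L+1)$. Each ideal iterate $y'$ satisfies $\|\Xi(y')\|\le C\,\Xi(y)$.

*Running the system.* Use level $j$ at the outer nodes and level $j-1$ at the others. Set
$$\tau_0=1,\quad \tau_j=\rho^{C_1+2}\tau_{j-1},\qquad s_L=1,\quad s_{j-1}=\rho^6\tau_js_j .$$
Split the input into the following independent copies of $y$:

- one $\sqrt\eta$-copy, which defines $\zeta_0$;
- a $\tau_j\sqrt\eta/(2\rho)$-copy for each outer node;
- a $\tau_{j-1}\rho\sqrt\eta/2$-copy for each other node.

Their precisions sum to less than that of the input, so the splitting is possible.

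In (11), write $y+\lambda_i\sqrt\eta\,\zeta_0=\lambda_i(y+\sqrt\eta\,\zeta_0)+(1-\lambda_i)y$. The first term is known, and we use the node's copy in the second. At outer nodes, $1-\lambda_i\le\rho^2$. The children add noise of size at most $\omega s_{j-1}\le\tau_j\rho\sqrt\eta/2$. Hence every node receives no more noise than it accepts.

Output $s'G_0$ plus the $c_i$-weighted sum of the outer outputs. By induction, this has the stated form with positive weights.

*Errors and cost.* The input of each node is a $(1+C\omega)$-Lipschitz function of the original input. The recursion has constant depth, so the final points are 2-Lipschitz.

Let $E_j(\eta)$ bound both errors at level $j$ and scale $\eta$, in multiples of $\Xi$. Condition on $(\zeta_0,G_0)$ and couple the nodes with exact copies, from the leaves upward. Then (5) and (10) give
$$E_j(\eta)\le C\Big(E_j(\rho^2\eta)+\Lambda^{-a/4}\sup E_{j-1}+\Lambda^{-N}\Big).$$
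Thus $E_L\le C\Lambda^{-N}$. The number of outer nodes is constant, so the total number of terminal calls is at most $C\rho^{-C_1L}$.

Finally, $s_0\ge\rho^{C_2}$, where $C_2\ge C_1L$ depends only on $a$ and $N$. Choose $a'$ so that $\rho^{-C_2-4}\le\Lambda^{a/5}$. This gives (9) and the stated cost and noise levels. ∎

By Corollary 1, the gradient copies used in Lemma 6 can be produced with negligible total variation error, using a constant number of queries each.

**The sampler.** Let $t_1=\sqrt3/2$, $\alpha=\sqrt{2/3}$ and $\bar\alpha=\sqrt{1/3}$. If $X\sim\nu_{t_1}$ and $G\sim\gamma$ are independent, then $y'=y+\sqrt{2\eta}\,(\alpha X+\bar\alpha G)$ has law $Q_\eta(y)$.

By Lemma 5, the equation for $X=T_{t_1}(\zeta)$ gives a system of strength $C\eta$. Run it with Lemma 6 and count the noise at the root as part of $\bar\alpha G$. The remaining part of $\bar\alpha G$ converts the error to total variation by (3).

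Given $y'$, the desired point has law $R_{\eta/2}((y+y')/2)$. Repeat this halving $C\log\Lambda$ times, as in [7]. By (2), the last conditional law is negligibly close to $\mathcal N(y,\eta I)$ for the current $y$ and $\eta$. This proves the first claim of Proposition 2.

**The kick.** Put $z=(y_--y)/\sqrt{2\eta}$. Draw $(X,G)$ from $\nu_{t_1}\otimes\gamma$ conditioned on $\alpha X+\bar\alpha G=z$. This takes one draw from $R_{\eta/2}$ and a Gaussian draw.

With $\zeta=T_{t_1}^{-1}X$, the map $X\mapsto X'=T_{t_1}(-\zeta)$ preserves $\nu_{t_1}$. By Lemma 5, up to a negligible error,
$$-\alpha(X+X')=\alpha\sum_\pm\int_0^{t_1}g_t(T_t(\pm\zeta))\,dt=\sqrt{2\eta}\sum_ic_i\nabla f_{\eta_i}(y_i).$$
The $c_i$ come from Gauss rules. They are positive, and a negligible renormalization makes them sum to one.

Obtain copies of the $y_i$ by running the corresponding system. Using fresh randomness, decompose
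$$\bar\alpha G=\sqrt{2\eta}\sum_ic_iG_i+\lambda G',\qquad \lambda\in[1/2,1],$$
so that the $G_i$ and $G'$ are independent and standard when $G\sim\gamma$. Apply Lemma 6 at $y_i$, with its Gaussian vector prescribed to be $G_i$. Collect all the resulting points $x_l$, with combined weights $w_l$.

Now apply Theorem 1 with $G'$ to $g=\lambda^{-1}\sqrt{2\eta}\sum_lw_l\nabla f(x_l)$. Set
$$y_+=2y-y_--\sqrt{2\eta}\,\lambda\hat g .$$

Suppose that $y_-\sim Q_\eta(y)$. Then $G'$ is independent of the points $x_l$. Theorem 1, Lemma 6 and (3) show that $y_+$ is negligibly close to $Q_\eta(y)$ in total variation. By (5), a point $x_l$ chosen with probabilities $w_l$ is negligibly close to $R_\eta(y)$ in $\mathsf W_2$.

For the ideal kick, make the first draw and the gradient copies exact. Then pass $y_+$ and the chosen point through the kernels of a maximal coupling and of an optimal coupling, respectively. For stationary input, this gives points $y_+$ and $\tilde x$ with exactly the laws $Q_\eta(y)$ and $R_\eta(y)$. Fourth moments are polynomial, so both corrections are negligible in $L^2$ at stationarity.

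For a general input law, data processing gives (K1) and $\mathsf{KL}(\tilde x|R_\eta(y))\le H$. It also bounds by $H$ the mean divergence of $G'$ from $\gamma$ given the points. The estimates of $g$ have covariance at most $8\eta\sigma_\infty^2I$. By (2), the Lipschitz term of Theorem 1 contributes at most
$$C\eta^3\sigma_\infty^4H\le Cm\eta^2H$$
to $|r|^2$ in (K2). The other contributions are negligible in $L^2$ at stationarity. Define $\epsilon(y,y_-)$ as their conditional mean square divided by $m\eta^2$. ∎

### B.5 Proof of Proposition 3 (the large-step kick)

Fix $y$, and put
$$F(x)=V(y+\sqrt{\eta_1}\,x),\qquad W=F+|x|^2/2,\qquad \nu\propto e^{-W}.$$
By Lemma 2, $I\preceq\nabla^2W\preceq2I$ and $|\nabla^nW|_\star\le C_n$ for $n\ge2$.

Let $\Pi=\nu\otimes\gamma\otimes\gamma$, and let $\Pi_t$ be the law under $\Pi$ of
$$\ell_t(x,v,\xi)=x\cos t-v\sin t+\xi .$$
In these units $\Pi_0$ is $Q_{\eta_1}(y)$, and $\Pi_\pi$ is its reflection. We start from $\ell=(y_--y)/\sqrt{\eta_1}$, move it from time $0$ to time $\pi$, and return $y_+=y-\sqrt{\eta_1}\,\ell$.

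Divide $[0,\pi]$ into $\lceil\pi/h\rceil$ equal panels, and set $s=1/K$. At a time $t_0$ at distance $\bar r$ from the end of its panel, one step is as follows.

1. Draw $(x,v,\xi)$ from $\Pi$ conditioned on $\ell_{t_0}=\ell$. Replace $\xi$ by $\sqrt{1-s^2}\,\xi+sG$, with a fresh $G\sim\gamma$.
2. Solve $\dot x_t=v_t$, $\dot v_t=-P_t$ from $(x,v)$. Here $P$ is the polynomial of degree $k$ that interpolates $\nabla W(x_t)$ at the nodes $i\bar r/(k+1)$, $1\le i\le k+1$. Put $e_t=\nabla W(x_t)-P_t$.
3. Draw $U\sim\lambda$, where $\lambda$ is the equal mixture of the uniform laws on $[0,\bar r]$ and on the nodes. Put $\omega_t=2\bar r\,\lambda((t,\bar r])$.
4. Move to time $t_0+U$, with the new value $\ell'=\ell_{t_0+U}(x_U,\ v_U-\omega_Ue_U,\ \xi)$.

Step 2 has a unique solution by contraction. Step 4 is a randomized midpoint correction in the spirit of [1, 18]. It is unbiased in the following sense: if $\chi_t$ vanishes at the nodes, then
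$$\mathbb E_U\int_0^U\chi_t\,dt=\mathbb E_U[\omega_U\chi_U].\tag{12}$$

**Lemma 7.** *Let $H=\mathsf{KL}(\ell|\Pi_{t_0})$. Let $H_t$ be the divergence of $\ell'$ from $\Pi_{t_0+t}$ given $U=t$. Then $H_t+p\le(1+Ch)(H+p)$. Moreover, for a negligible $\epsilon$,*
$$\int H_t\,d\lambda\le H+\epsilon(H+p),\qquad\int\mathsf W_2^2(x_t,\nu)\,d\lambda\le CH+\epsilon p .$$

*Proof.* After step 1, the triple has divergence at most $H$ from $\Pi$. By (2),
$$\mathbb E\big(|\nabla W(x)|^2+|v|^2+|\xi|^2\big)\le C(H+p).$$
Gradients of path quantities are taken in $z=(x,v)$. Differentiating the equations of step 2 shows that all derivatives of $(x_t,v_t)$ of order at least one are bounded in $|\cdot|_\star$. The Jacobian $J_t$ satisfies $\|J_t-I\|_{\rm op}\le Ch$.

For $j\le k$, let $\psi^j_t$ be $\nabla W(x_t)$ minus its $L^2(\lambda)$ projection onto polynomials in $t$ of degree $j$. Set
$$\mathcal N_j=\int\|\psi^j_t\|^2d\lambda,\qquad \mathcal N_j'=\mathcal N_j+\int\|\nabla\psi_t^j\|^2d\lambda .$$
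Both are nonincreasing in $j$, and $\mathcal N_0\le C(H+p)$. Given $\ell$, the law of $z$ satisfies the hypothesis of Lemma 3. Taking $A=h^{-1/8}$ there gives
$$\mathcal N_j'\le Ch^{-1/4}\mathcal N_j+\epsilon p.\tag{13}$$
The residual $e$ is $\psi^k$ minus its interpolant, and $\lambda$ charges the nodes. Therefore
$$\int\big(\|e_t\|^2+\|\nabla e_t\|^2\big)\,d\lambda\le C\mathcal N_k'.$$

*An auxiliary map.* Fix $j\in(k/2,k]$ and write $\psi=\psi^j$. For the analysis only, consider
$$\Phi_t(z,\xi)=\big(x_t-h\psi_t,\ \ v_t-\omega_te_t,\ \ \xi+h\psi_t\cos(t_0+t)\big).$$
It is a diffeomorphism, since its derivative is within $Ch$ of the identity. The two shifts by $\psi_t$ cancel in $\ell_{t_0+t}$. Hence $H_t\le H_t'$, where $H'_t$ is the divergence from $\Pi$ of the image of the triple under $\Phi_t$.

With $\mathcal H=W(x)+|v|^2/2+|\xi|^2/2$, a change of variables gives
$$H'_t\le H+\mathbb E\big[\mathcal H\circ\Phi_t-\mathcal H-\log\det\nabla\Phi_t\big].$$
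The expectation is at most $Ch(H+p)$, which proves the first claim.

For a finer bound, note that
$$\frac d{dt}\Big(W(x_t)+\frac{|v_t|^2}2\Big)=\langle v_t,e_t\rangle,\qquad\frac d{dt}\log\det J_t=\operatorname{tr}\Big(J_t^{-1}\binom0{\nabla e_t}\Big).$$
Let $\chi_t$ be the first right side minus the second. It vanishes at the nodes. Let $Z_t$ consist of the first $p$ columns of $J_t^{-1}$.

We use smoothness of $W$ and the bound $\log\det(I-E)\ge-\operatorname{tr}E-|E|^2$ for $\|E\|_{\rm op}\le1/2$. They give
$$\begin{aligned}\mathcal H\circ\Phi_t-\mathcal H-\log\det\nabla\Phi_t\le{}&\int_0^t\chi_u\,du-\omega_t\chi_t-h\langle\psi_t,\nabla W(x_t)\rangle\\&+h\langle\psi_t,\xi\rangle\cos(t_0+t)+h\operatorname{tr}(Z_t\nabla\psi_t)\\&+Ch^2\big(|\psi_t|^2+|\nabla\psi_t|^2+|e_t|^2+|\nabla e_t|^2\big).\end{aligned}$$

Take expectations and integrate against $\lambda$. The first two terms cancel by (12), and the third gives $-h\mathcal N_j$. The cosine is within $Ch^{j+1}$ of a polynomial of degree $j$. By orthogonality, the fourth term is thus at most $\epsilon(H+p)$. The last line gives at most $Ch^2\mathcal N_j'$.

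*The trace term.* Let $\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. The Jacobian solves
$$\dot J_t=\begin{pmatrix}0&I\\-\nabla^2W(x_t)&0\end{pmatrix}J_t+\binom0{\nabla e_t}.$$
The first term preserves $J^\top\Omega J$, so $|J_t^\top\Omega J_t-\Omega|\le C\int_0^t|\nabla e_u|\,du$. Up to an error of the same size, $Z_t=-\Omega^{-1}(\nabla v_t)^\top$.

Next, $-\dot v_t=P_t$ equals a polynomial of degree $j-1$ plus $\psi_t^{j-1}-e_t$. Integrating shows that $Z_t$ is within $Ch(\mathcal N'_{j-1})^{1/2}$ of a polynomial of degree $j$, in $L^2$ over the state and $t$. Since $\nabla\psi$ is orthogonal to such polynomials, the trace term contributes at most $Ch^2\mathcal N'_{j-1}$.

Together with (13), this proves
$$\int H_t'\,d\lambda\le H-h\mathcal N_j+Ch^{7/4}\mathcal N_{j-1}+\epsilon(H+p).$$

*Choice of $j$.* If $\mathcal N_j\ge\sqrt h\,\mathcal N_{j-1}$ for some $j\in(k/2,k]$, choose that $j$. Otherwise $\mathcal N_{k-1}\le Ch^{k/4-1}(H+p)$, and we choose $j=k$. In both cases, for large $k$,
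$$\int H_t'\,d\lambda+\tfrac h2\mathcal N_j\le H+\epsilon(H+p).$$
This proves the second claim. The third follows because $\mathsf W_2^2(x_t,\nu)\le4H'_t+2h^2\|\psi_t\|^2$ by (2). ∎

We now combine the steps, conditioning on the earlier values of $U$. Each step ends its panel with probability $1/(2k+2)$ and multiplies $H+p$ by at most $1+Ch$. So the errors of Lemma 7 sum to $C\epsilon(H+p)$ over a panel. For the same reason, the steps after the first $C\log\Lambda$ in a panel have a negligible effect.

After enlarging $\epsilon$, the mean divergence is at most $\bar H=H+\epsilon(H+p)$ throughout, where $H$ is now the initial divergence. Convexity gives (K1).

For (K2), we have
$$\frac d{dt}\ell_{t_0+t}(x_t,v_t,\xi)=\big(\nabla F(x_t)-e_t\big)\sin(t_0+t).$$
By (12), the total mean change of $\ell$ is
$$\int_0^\pi\sin t\ \mathbb E\nabla F(x(t))\,dt+r_0 .$$
Here $x(t)$ is the predicted position in the step that contains $t$. The term $r_0$ comes from step 1. By (2), $|\mathbb E\xi|^2$ is at most twice the current divergence, so
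$$|r_0|\le Cs^2h^{-1}\bar H^{1/2}\log\Lambda .$$

Take $\tilde x=y+\sqrt{\eta_1}\,x(t)$, where $t$ has density $\frac12\sin t$. The last claim of Lemma 7 gives $\mathsf W_2^2(\tilde x,R_{\eta_1}(y))\le C\eta_1\bar H\log\Lambda$. The strong convexity constant of $V$ is at least $1/2\kappa$, and $s^4h^{-2}\le K^{-2}=100\eta_1/\kappa$. Thus $r=-\sqrt{\eta_1}\,r_0$ also satisfies (K2). ∎

### B.6 Proof of Proposition 4 (smoothed gradients with little noise)

Rescale so that $\eta=1$.

**Lemma 8.** *Let $\mathsf Q$ be a $k\times k$ matrix with $I\preceq\mathsf Q\preceq2I$. For polynomial $c$, consider the law on $(\mathbb R^p)^k$ with density proportional to*
$$\exp\Big(-\sum_if(z_i)-\tfrac12\langle z,\mathsf Qz\rangle+\langle c,z\rangle\Big).$$
*It is invariant for a Gibbs chain that mixes to negligible total variation error in $n_0=C\log\Lambda$ steps. A step uses $k$ draws from $R_{1/3}$. It needs $c$ only up to a fresh Gaussian error with known covariance at most $I$.*

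*Proof.* Put $\mathsf P=3I-\mathsf Q$. Draw $u\sim\mathcal N(c+\mathsf Pz,\mathsf P)$, and then draw $z_i\sim R_{1/3}(u_i/3)$ independently. Completing the square shows that this is a Gibbs step. It contracts $\mathsf W_2$ by the factor $2/3$, and (3) gives the total variation bound. Since $\mathsf P\succeq I$, the error in $c$ can be counted as part of the noise in $u$. ∎

**Lemma 9.** *Let $s=1/K$. An $h^{3/2}s$-copy of a polynomial point $y$ can be turned into a $2s$-copy of $\nabla f_1(y)$, with negligible total variation error. This takes $\lesssim1$ sampler calls and $\lesssim K^3$ resampler calls for laws $R_{1/3}$.*

*Proof.* Let $\mu$ be the mean of $R_1(y)$, so that $\nabla f_1(y)=y-\mu$. It suffices to produce an $s$-copy of $\mu$. Put $n=\lceil(hs)^{-2}\rceil\le K^3$. The input splits into one $s$-copy of $y$ and at least $n/(16h)$ independent $\frac12$-copies. These suffice for all the Gibbs steps below.

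*Many samples.* Run Lemma 8 with $\mathsf Q=1$ and $c=y$. Use samplers for the first $n_0$ steps. At stationarity, the current point has law $R_{1/3}(u/3)$ given $u$, so all later steps can use resamplers. Keeping every $n_0$-th point gives $O(n)$ independent draws from $R_1(y)$, up to negligible error.

*Replacing many samples by a few.* Let $\varrho=C_kn^{-1/2}$ and $v_j=j\varrho$ for $1\le j\le k$. The map $w\mapsto(\sum_jw_j^q)_{q=2}^{k+1}$ is locally invertible at $(1,\dots,k)$, by the Vandermonde determinant. For large $C_k$ there is therefore a path $w(\lambda)$, $0\le\lambda\le1$, with $w(0)=v$ and $|w|+|\dot w|\le C\varrho$, along which
$$\sum_jw_j(\lambda)^q+n(\lambda/n)^q\ \text{ is constant for }2\le q\le k+1.\tag{14}$$
Append $n$ weights equal to $\lambda/n$ to $w(\lambda)$. Put $\alpha=\sum_iw_i(1)-\sum_jv_j=1+O(\varrho)$.

Let the $Z_i\sim R_1(y)$ be independent, and let $s'\ge s$. For $|\phi|\le1$, the function $\phi_*(x)=\mathbb E\phi(x+\alpha s'G)$ satisfies $|\nabla^q\phi_*|\le C_q{s'}^{-q}$, by Hermite orthogonality. Put $Y_\lambda=\sum_iw_i(\lambda)(Z_i-\mu)$. Apply Lemma 1 to the coordinates of $Z_i-\mu$. This gives
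$$\frac d{d\lambda}\mathbb E\phi_*(Y_\lambda)=\sum_{q=1}^k\Big(\sum_i\dot w_iw_i^q\Big)\big\langle\mathbb E\Theta_q,\mathbb E\nabla^{q+1}\phi_*(Y_\lambda)\big\rangle+O\big(\sqrt p\,(\varrho/s')^{k+2}\big).$$
The sum vanishes by (14), and $\varrho/s'\le Ch$. Hence, for large $k$,
$$X=\sum_iw_i(1)Z_i+\alpha s'G$$
is negligibly close in total variation to
$$\alpha\mu+\sum_{j\le k}v_jZ_j'+\alpha s'G',$$
where the $Z_j'\sim R_1(y)$ and $G'\sim\gamma$ are independent.

*Removing the few.* Generate $X$ by the first formula. Draw $Z'$ from its conditional law given $X$ in the second formula. Then $(X-\sum_jv_jZ_j')/\alpha$ is an $s'$-copy of $\mu$, up to negligible error.

This conditional law has the form in Lemma 8, with
$$\mathsf Q=I+\frac{vv^\top}{(\alpha s')^2},\qquad c_j=y+\frac{v_j(X-\alpha\mu)}{(\alpha s')^2}.$$
The unknown $\mu$ appears in $c$, but an independent $h^{-1/2}s'$-copy of it is enough. Indeed, after splitting that copy into $n_0$ copies, the resulting error in $c$ has standard deviation at most $C\sqrt{hn_0}\le1/2$.

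We can therefore reduce the noise in a copy of $\mu$ by the factor $\sqrt h$. For a large enough polynomial $s'$, the vector $s'G$ is already negligibly close to an $s'$-copy of $\mu$. A constant number of reductions reaches $s'=s$. ∎

It remains to implement a step of B.5. In step 1, the conditional law of $x$ is a proximal law of $f_\eta$ with some variance $\eta'\le\eta_1$. It is obtained from one draw from $R_{\eta+\eta'}$ for $f$, followed by a Gaussian draw. Given $x$, the pair $(v,\xi)$ is Gaussian.

Step 2 is a system of strength $Ch^2$. Since $Ch^2s$ is much smaller than $h^{3/2}s$, we can run it to a large constant depth with Lemma 9. The output in step 4 involves values of $\nabla W$ with total weight $Ch$. Their Gaussian errors, of size $Chs$, can be counted as part of the term $sG$ in step 1. The rest of that term converts the Picard error to total variation by (3).

We abort if a panel takes more than $C\log\Lambda$ steps, which has negligible probability. There are then $\lesssim h^{-1}$ steps, and all the subproblems belong to $\mathcal P(3\eta)$. ∎

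## Appendix C. Proof of the lower bound (Theorem 3)

For $\kappa\ge4$ and $\varepsilon\le1/16$, Gaussian sampling with exact gradients and a known minimizer requires
$$\Omega\Big(\min\Big\{p,\ \sqrt\kappa\log\big(1+p/(\sqrt\kappa\,\varepsilon)\big)\Big\}\Big)$$
queries [10]. Since $p\ge\sqrt\kappa$, this gives $n\ge c\sqrt\kappa$.

For the noise terms, rescale so that $m=1$. Take $\theta_0=0$ and $f(x)=|x-\mu|^2/2$. Let the oracle return $x-Z$, where the vectors $Z$ are i.i.d. with mean $\mu$.

*The directional term.* Take $\mu=\pm e_1$ and $Z=\mu+\frac12\sigma_\infty\zeta e_1$, with $\zeta\sim\mathcal N(0,1)$. Assumption 2 holds. The two targets are at total variation distance more than $0.68$, so the two laws of $(Z_1,\dots,Z_n)$ must be at distance at least $1/2$. Their divergence is $8n/\sigma_\infty^2$. Pinsker's inequality gives $n\ge\sigma_\infty^2/16$.

*The total term.* Let $d=\lfloor\sigma_1^2/81\rfloor\le p$. We may assume that $d$ is large, since otherwise this term is bounded by a constant. For $\epsilon\in\{\pm1\}^d$, let $Z=3\sqrt d\,\epsilon_Ie_I$, with $I$ uniform on $\{1,\dots,d\}$. Then
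$$\mu=3\epsilon/\sqrt d,\qquad |Z-\mu|\le6\sqrt d\le\sigma_1\log2,\qquad \operatorname{Cov}Z\preceq9I ,$$
so Assumption 2 holds.

Choose $\epsilon$ uniformly at random. Under the target, with probability at least $3/4$,
$$\sum_{i\le d}\epsilon_iX_i\ge2\sqrt d\qquad\text{and}\qquad\max_{i\le d}|X_i|\le3\sqrt{\log d}.$$
The output of the algorithm must satisfy both inequalities with probability at least $11/16$.

The algorithm sees at most $n$ of the signs. Given its observations and its output, the sum over the unseen coordinates is symmetric. That sum is therefore nonpositive with probability at least $1/2$. On an event of positive probability, we obtain $2\sqrt d\le3n\sqrt{\log d}$. Hence $n\ge c\,\sigma_1/\sqrt{\log\sigma_1}$.

Taking the largest of the three bounds proves the theorem. ∎
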